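# Which Prior Knowledge Can Multipliers Describe? A Characterization and a Square-Root Law for Convex Uncertainty Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berberich, Scherer and Allgöwer combine prior knowledge with data by encoding both in non-strict quadratic matrix inequalities. They show that block-diagonal and repeated scalar structure survives this encoding. We determine how far their result extends. A nonempty set of matrices has a description of their kind if and only if it is compact, semialgebraic, and reflexive in the sense of operator theory. Symmetric and Toeplitz structures fail this test. Enlarging the uncertainty channel restores exact descriptions, and our main result gives the price. Consider a norm-bounded $n\times q$ matrix, $n\le q$, that depends linearly on $\ell$ parameters. A convex description retaining $p$ of the linear equations among its entries always exists with channel dimension at most $\sqrt{\ell p/n}+20q$. For almost every structure, more than $\sqrt{\ell p/n}-q$ is necessary. We derive the resulting trade-off between channel dimension and the number of noise-free samples.

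## I. Introduction

Structural knowledge about a plant can replace measurements. An unknown $n\times n$ Toeplitz matrix, for instance, is determined by two of its columns. To use such knowledge in robust control, one must express it in the same language as the information obtained from data.

The framework of [1] uses multipliers, that is, quadratic matrix inequalities (QMIs), as this language. Its central observation is that non-strict QMIs can force an unstructured matrix to be structured. This is proved for block-diagonal uncertainties [1, Lemma 1] and repeated scalars [1, Proposition 1]. It yields an exact description of all plants consistent with the prior knowledge and the data [1, Lemma 3]. We ask which other knowledge can be encoded in this way, and how large the uncertainty channel must be.

*Related work*

A single QMI obtained from noisy data is treated without conservatism in [2]. Enclosures of other noise sets by QMIs appear in [3]–[5], and knowledge of stabilizability is used in [6]. Finding small linear fractional transformations (LFTs) with block-diagonal uncertainty is a classical problem [7]. We know of no earlier bounds on the order of models whose structure is imposed by general multipliers.

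The notions in Section III come from operator theory. Reflexive hulls go back to Loginov and Shulman [8]. Their relation to rank-one equations, and the fact that Toeplitz spaces and large generic spaces satisfy no such equation, are known [9], [10]. The variant with a norm bound is the bounded reflexivity of Li and Pan [11]. A related observation in control is that symmetry of a perturbation need not improve a robustness margin [12].

Our proofs also borrow the tensor extension of [13], the grid layout for matrix-vector products of [14], and two standard tools of algebraic complexity [15]: parameter counting and the diagonalization of matrix pencils.

*Contribution*

Theorem 1 characterizes the sets that have a multiplier description in the sense of [1]. Theorem 2 shows that the synthesis linear matrix inequality (LMI) of [1] cannot distinguish a prior from its reflexive hull, whichever LFT is chosen.

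The main result, Theorem 3, determines the channel dimension of convex descriptions for generic linear structures, including the leading constant. For almost every subspace of $\mathbb R^{n\times n}$ of dimension $\lfloor n^2/2\rfloor$, retaining all its equations requires the following.

| Type of model | Least channel dimension |
|---|---|
| Independent full and repeated scalar blocks | $\Theta(n^3)$ |
| Any convex multiplier description | $\frac12n^{3/2}+O(n)$ |
| Any multiplier description | at most $3n$ |

The lower bound for convex descriptions concerns the described set itself. It therefore applies to every design that is robust against this set, including the sum-of-squares relaxations [16] and parameter-dependent Lyapunov functions suggested in [1, Section VI].

*Outline*

Section II defines the problem. Sections III and IV treat fixed and enlarged channels, respectively. Section V adds data, and Section VI concludes. The lemmas are proved in the appendix.

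*Notation*

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a subspace $T$ of matrices, $\mathbb B_T$ is its Frobenius unit ball and $T_R=\{\Theta\in T:\|\Theta\|\le R\}$. We write $e_i$ for unit vectors, $\mathbf 1$ for the vector of ones, and

$$\mathcal Q_P(\Delta)=\begin{bmatrix}\Delta^\top\\ I\end{bmatrix}^\top P\begin{bmatrix}\Delta^\top\\ I\end{bmatrix}.$$

"Almost every subspace" means every subspace outside a semialgebraic subset of lower dimension in the Grassmannian. We use that closures and semialgebraic images of semialgebraic sets are semialgebraic and have no larger dimension [17, Chapter 2].

## II. Problem setup

Consider

$$x_{k+1}=\Theta_{\rm tr}\xi_k+Bu_k+d_k. \tag{1}$$

Here $x_k\in\mathbb R^n$, the regressor $\xi_k\in\mathbb R^q$ is a known linear function of $(x_k,u_k)$, and only $\Theta_{\rm tr}\in\mathbb R^{n\times q}$ is unknown. We assume $n\le q$. Entirely unknown system matrices correspond to $\xi_k=(x_k,u_k)$ and $B=0$.

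Collect the samples in the columns of $X_+,\Xi,U$. If the disturbance matrix is known to lie in $\mathbf D$, the data leave the set

$$\boldsymbol\Theta_{\rm learnt}=\{\Theta: M-\Theta\Xi\in\mathbf D\},\qquad M=X_+-BU.$$

**Definition 1.** A nonempty set $\boldsymbol\Delta\subset\mathbb R^{n\times r}$ is *describable* if

$$\boldsymbol\Delta=\{\Delta:\mathcal Q_P(\Delta)\succeq0\ \ \forall P\in\mathbf P\}$$

for a convex cone $\mathbf P$ that is the projection of the solution set of a strictly feasible LMI and contains a matrix with negative definite upper-left block.

This is [1, Assumption 1] for one block. The transformed prior sets that [1] builds from several blocks are also describable.

**Definition 2.** A *model of order $r$* consists of $\Theta_0\in\mathbb R^{n\times q}$, $C\in\mathbb R^{r\times q}$ and a describable set $\boldsymbol\Delta\subset\mathbb R^{n\times r}$. Its *plant set* is $\Theta_0+\boldsymbol\Delta C$. The model

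- is *convex* if $\boldsymbol\Delta$ is convex;
- *covers* every subset of its plant set;
- *retains $p$ equations* if its plant set lies in an affine subspace of codimension $p$.

The order is the dimension $n_z$ of the signal $z_k=C\xi_k$ in [1]. Multipliers with negative semidefinite upper-left block give convex models. These include the norm-bound and convex hull multipliers of [1].

Our principal prior is $\Theta_{\rm tr}\in S_R$, where $R>0$ and $S$ is a subspace of dimension $1\le\ell<nq$. Throughout, $E_1,\dots,E_\ell$ is a Frobenius-orthonormal basis of $S$.

**Example 1.** Write $\Theta=\sum_j\delta_jE_j=\Delta C$, where $\Delta=[\delta_1I_n\ \cdots\ \delta_\ell I_n]$ and $C$ stacks the $E_j$. With sufficiently large bounds on the $\delta_j$, the results of [1] give a convex model of order $\ell n$ that covers $S_R$ and retains all $nq-\ell$ equations.

## III. Descriptions on a fixed channel

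### A. Describable sets

The *reflexive hull* of a set of matrices is

$$\operatorname{ref}(\boldsymbol\Delta)=\{\Delta:\ \forall v\in\mathbb R^n\ \exists\Delta_v\in\boldsymbol\Delta\text{ with }v^\top\Delta=v^\top\Delta_v\}.$$

This operation is monotone and commutes with translation and scaling. A set that equals its hull is *reflexive*.

**Lemma 1.** The reflexive hull of a nonempty compact semialgebraic set is describable.

Appendix A constructs the LMI.

**Theorem 1.** A nonempty set is describable if and only if it is compact, semialgebraic and reflexive.

*Proof.* Sufficiency is Lemma 1. Conversely, a describable set is closed, and the multiplier with negative definite upper-left block makes it bounded. It is semialgebraic by the Tarski–Seidenberg theorem. Finally, $v^\top\Delta=v^\top\Delta_v$ implies $v^\top\mathcal Q_P(\Delta)v=v^\top\mathcal Q_P(\Delta_v)v$. Thus every QMI valid on a set is valid on its hull. ∎

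### B. Linear structures

Let $\boldsymbol\Delta=-\boldsymbol\Delta$ be compact and convex, with support function $h(F)=\max_{\Delta\in\boldsymbol\Delta}\langle F,\Delta\rangle$. The convex set $\{\Delta^\top v:\Delta\in\boldsymbol\Delta\}$ has support function $z\mapsto h(vz^\top)$. Hence

$$\operatorname{ref}(\boldsymbol\Delta)=\{\Delta:|v^\top\Delta z|\le h(vz^\top)\ \ \forall v,z\}. \tag{2}$$

We call $v^\top\Theta z=0$, with $v,z\ne0$, a *rank-one equation*. We call $S$ *invisible* if no rank-one equation holds on all of $S$.

**Proposition 1.** The smallest describable set containing $S_R$ is $\operatorname{ref}(S_R)$. Its linear span is

$$\bar S=\{\Theta:\ \exists c\ \ \forall v,z:\ |v^\top\Theta z|\le c\max_j|v^\top E_jz|\}.$$

If $S$ is defined by rank-one equations, then $S_R$ is describable. If $S$ is invisible, then $\operatorname{ref}(S_R)$ contains a full-dimensional Frobenius ball of radius $c_SR$ about zero, where $c_S>0$ depends only on $S$.

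*Proof.* The first claim follows from Lemma 1 and Theorem 1. The support function of $S_R$ is within constant factors of $R\max_j|\langle F,E_j\rangle|$, so (2) gives the span. Rank-one equations and spectral norm bounds pass to the hull, which proves the next claim. If $S$ is invisible, $\max_j|v^\top E_jz|$ has a positive minimum over unit vectors, and (2) gives the ball. ∎

**Example 2.** Sparsity patterns are defined by rank-one equations. So are repeated scalars, through $v^\top\Theta z=0$ for all $v\perp z$. This explains why the structures in [1] can be encoded.

**Example 3.** For the usual basis of Hankel matrices, the bilinear forms are the coefficients of a product of two nonzero polynomials. They cannot all vanish. Hankel structure is therefore invisible, and so is Toeplitz structure by reversing the columns.

For symmetric matrices, $\operatorname{ref}(S_R)$ is the entire spectral ball of radius $R$. Indeed, a scaled reflection or identity maps a unit vector to any given vector of length at most $R$.

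Finally, rank-one matrices form a cone of dimension $n+q-1$. Almost every $S$ with $\ell\ge n+q-1$ is thus invisible.

**Example 4.** Let $S$ be the span of the weighted Laplacians of an undirected graph. Then $S_R$ is describable exactly when the graph has no triangle.

To see this, note that the zero pattern and the zero row sums are rank-one equations. For an edge $ij$ in no triangle, let $v=e_i+e_j$, and let $z$ indicate $i$ and its neighbors other than $j$. Given the preceding equations, $v^\top\Theta z=\Theta_{ji}-\Theta_{ij}$, so symmetry can be imposed as well.

Conversely, the edges of a triangle span all symmetric bilinear forms in two independent differences of coordinates. By Example 3, $\bar S$ then contains a nonzero skew-symmetric matrix.

### C. Consequence for controller design

Let $\mathcal A(\Theta)$ be the closed-loop matrix of (1) under $u_k=Kx_k$. The LMI in [1, Theorem 1] seeks $K$, $\mathcal X\succ0$, a prior multiplier $P\in\mathbf P$, and a multiplier $P_d$ valid on $\mathbf D$. Multiplying it by $[I\ \ \Delta]$ on the left and by the transpose on the right gives

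$$\mathcal A(\Theta)\mathcal X\mathcal A(\Theta)^\top-\mathcal X+I+\mathcal Q_P(\Delta)+\mathcal Q_{P_d}(M-\Theta\Xi)\prec0 \tag{3}$$

for all $\Delta\in\mathbb R^{n\times r}$, where $\Theta=\Theta_0+\Delta C$.

**Theorem 2.** Suppose that a model of any order covers a set $\boldsymbol\Theta$ and that (3) holds. Then

$$\mathcal A(\Theta)\mathcal X\mathcal A(\Theta)^\top-\mathcal X+I\prec0\qquad\forall\,\Theta\in\operatorname{ref}(\boldsymbol\Theta)\cap\boldsymbol\Theta_{\rm learnt}.$$

*Proof.* Fix such a $\Theta$ and $v\ne0$. There is $\Delta_v\in\boldsymbol\Delta$ with $v^\top(\Theta_0+\Delta_vC)=v^\top\Theta$. Evaluate (3) at $\Delta_v$ and take the quadratic form at $v$. The Lyapunov and data terms depend on the plant only through $v^\top\Theta$. Both multiplier terms are nonnegative and can be dropped. ∎

Suppose that $S$ is invisible, $\boldsymbol\Theta_{\rm learnt}$ is bounded, and $R$ is large. Every certificate from [1, Theorem 1] is then also a certificate for the problem without prior knowledge. To profit from such structure, one needs both a description that retains it and a stronger design method. We now determine the cost of the description.

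## IV. Descriptions on an enlarged channel

Every nonempty compact semialgebraic prior is the plant set of a model of order $nq$. Denote the rows of $\Theta$ by $\theta_i^\top$, and take $\Delta=\operatorname{diag}(\theta_1^\top,\dots,\theta_n^\top)$ and $C=\mathbf 1\otimes I_q$. The resulting set is reflexive, because the vectors $v=e_i$ enforce the block pattern and $v=\mathbf 1$ reads all entries. Linear structures admit much smaller models.

### A. The square-root law

By Gaussian elimination, $S$ is defined by $nq-\ell$ equations, each of which expresses a different entry of $\Theta$ through the same $\ell$ *free* entries. The upper bound rests on the following construction, given in Appendix B.

**Lemma 2.** Let $S'\supseteq S$ be defined by any $p\ge1$ of these equations. There are $r\le\sqrt{\ell p/n}+20q$ and a subspace $\tilde S\subset\mathbb R^{n\times r}$, defined by rank-one equations, such that taking the first $q$ columns maps $\tilde S$ bijectively onto $S'$.

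For the lower bound, call

$$\Big\{\Delta C:\ \sum_{i=1}^{nr}\langle F_i,\Delta\rangle^2\le1\Big\} \tag{4}$$

an *$r$-ellipsoid* if $C\in\mathbb R^{r\times q}$ and $F_1,\dots,F_{nr}$ is a basis of $\mathbb R^{n\times r}$ consisting of rank-one matrices. Appendix C proves the next lemma.

**Lemma 3.** Fix $r$. For almost every $S$ of dimension $\ell$ there is $c_r>0$ with the following property. Every $r$-ellipsoid containing $\mathbb B_S$ also contains $c_r\mathbb B_T$ for some subspace $T$ with $\operatorname{codim}T<n(r+q)^2/\ell$.

**Theorem 3.** Let $n\le q$ and $1\le\ell<nq$.

(a) For every $S$ of dimension $\ell$, every $R>0$ and every $1\le p\le nq-\ell$, some convex model of order at most

$$\sqrt{\ell p/n}+20q$$

covers $S_R$ and retains $p$ equations. Its multiplier cone is finitely generated. For $p=nq-\ell$, its plant set is exactly $S_R$.

(b) For almost every $S$ of dimension $\ell$ there is $c>0$, depending only on $S$, with the following property. If a convex model of order $r$ covers $S_R$ and $\Theta_*\in S_{R/2}$, then its plant set contains $\Theta_*+cR\,\mathbb B_T$ for some subspace $T$ with

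$$\operatorname{codim}T<n(r+q)^2/\ell.$$

In particular, retaining $p$ equations requires $r>\sqrt{\ell p/n}-q$.

*Proof.* (a) Take $\tilde S$ from Lemma 2, let $C$ select the first $q$ columns, and put $\Theta_0=0$. The set $\boldsymbol\Delta=\{\Delta\in\tilde S:\|\Delta C\|\le R\}$ is compact and convex, and $\boldsymbol\Delta C=S'_R$.

Choose $\rho>0$ with $\|\Delta\|\le\rho$ on $\boldsymbol\Delta$. Choose finitely many rank-one equations $v_j^\top\Delta z_j=0$, with unit vectors, that define $\tilde S$. Then $\boldsymbol\Delta$ is the solution set of the QMIs

$$\Delta\Delta^\top\preceq\rho^2I,\qquad \Delta CC^\top\Delta^\top\preceq R^2I,\qquad \Delta z_jz_j^\top\Delta^\top\preceq\rho^2(I-v_jv_j^\top).$$

Indeed, the last inequality says that $\Delta z_j$ has length at most $\rho$ and is orthogonal to $v_j$. The cone generated by these multipliers satisfies Definition 1.

(b) If $r\ge nq$, we may take $T=S$ and $c=1/2$. Only finitely many orders remain, so it suffices to treat a fixed $r$. Let $S$ satisfy Lemma 3 and put $\nu=nr$.

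*Step 1: a symmetric subset.* Choose $\Delta_j^\pm\in\boldsymbol\Delta$ with $\Theta_0+\Delta_j^\pm C=\Theta_*\pm\frac R2E_j$. Let $\Delta_*$ be the mean of these $2\ell$ matrices, and set

$$\mathcal Z=\Big\{\frac1{2\ell}\sum_jt_j(\Delta_j^+-\Delta_j^-):\ |t_j|\le1\Big\}.$$

Then $\Theta_0+\Delta_*C=\Theta_*$ and $\mathcal ZC\supseteq\frac R{2\ell}\mathbb B_S$. Convexity gives $\Delta_*+\mathcal Z\subseteq\boldsymbol\Delta$. By Theorem 1,

$$\Delta_*+\operatorname{ref}(\mathcal Z)\subseteq\boldsymbol\Delta. \tag{5}$$

*Step 2: comparison with an ellipsoid.* Let $h$ be the support function of $\mathcal Z$. For $\tau>0$, define

$$\mathcal F_\tau=\{F:\operatorname{rank}F\le1,\ h(F)+\tau\|F\|_F\le1\},$$

$$\mathcal H_\tau=\{\Delta:|\langle F,\Delta\rangle|\le1\ \ \forall F\in\mathcal F_\tau\}.$$

By (2), the compact sets $\mathcal H_\tau$ decrease to $\operatorname{ref}(\mathcal Z)$ as $\tau\downarrow0$.

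The set $\mathcal F_\tau$ is compact and spans $\mathbb R^{n\times r}$. As in Auerbach's lemma, choose a basis $F_1,\dots,F_\nu\in\mathcal F_\tau$ of maximal absolute determinant. By Cramer's rule, every element of $\mathcal F_\tau$ has coordinates in $[-1,1]$ in this basis. Therefore $\mathcal E_\tau=\{\Delta:\sum_i\langle F_i,\Delta\rangle^2\le1\}$ satisfies

$$\nu^{-1/2}\mathcal E_\tau\subseteq\mathcal H_\tau\subseteq\nu^{1/2}\mathcal E_\tau. \tag{6}$$

*Step 3: application of Lemma 3.* Since $\mathcal Z\subseteq\mathcal H_\tau$, the $r$-ellipsoid $(2\ell\sqrt\nu/R)\,\mathcal E_\tau C$ contains $\mathbb B_S$. Lemma 3 and the first inclusion in (6) yield

$$\mathcal H_\tau C\supseteq\frac{c_rR}{2\ell\nu}\,\mathbb B_{T_\tau},\qquad\operatorname{codim}T_\tau<n(r+q)^2/\ell.$$

Along a sequence $\tau\downarrow0$, the subspaces $T_\tau$ have constant dimension and converge to some $T$. By compactness, $\operatorname{ref}(\mathcal Z)C$ contains $\frac{c_rR}{2\ell\nu}\mathbb B_T$. Together with (5), this proves the claim. ∎

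The lower bound also holds for approximate descriptions. If $r\le\sqrt{\ell p/n}-q$, then $T$ contains a nonzero direction normal to any given affine subspace of codimension $p$. The plant set therefore contains a point at distance at least $cR$ from that subspace. Moreover, the proof does not use the LMI representation of $\mathbf P$, so intractable multiplier classes do not help.

### B. Block-diagonal and nonconvex models

Call a model *block-diagonal* if $\Delta=[B_1\Delta_1\ \cdots\ B_k\Delta_k]$ with fixed $B_j$ and independently varying $\Delta_j$. Each $\Delta_j$ ranges either over a set of full matrices with nonempty interior or over a nondegenerate interval of repeated scalars.

**Proposition 2.** Let $4\le n\le q$ and $\ell\le nq/2$. For almost every $S$, a block-diagonal model that covers $S_R$ and retains all $nq-\ell$ equations has order greater than $\ell n/4$.

*Proof.* The matrices of rank at most $n/4$ form a cone of codimension at least $9nq/16\ge\ell$. Almost every $S$ meets this cone only at zero.

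Partition the rows of $C$ into blocks $C_j$. The directions $B_j\Delta_jC_j$ must lie in $S$ and span it. A full block with a nonzero contribution would put a rank-one matrix in $S$. Hence at least $\ell$ repeated scalar blocks have $B_jC_j\ne0$. Each has size at least $\operatorname{rank}(B_jC_j)>n/4$. ∎

Example 1 is thus optimal within its class up to a factor of four in this regime. The next result shows that convexity is essential in Theorem 3(b).

**Proposition 3.** For every $S$ and $R$, some model of order $2q+n$, not necessarily convex, has plant set $S_R$.

*Proof.* Write the squared Frobenius distance from $\Theta$ to $S$ as $\sum_{i,j}H_{ij}(\Theta)$, where $H_{ij}(\Theta)=\theta_i^\top N_{ij}\theta_j$ for fixed matrices $N_{ij}$. With $\Lambda=\operatorname{diag}(1,\dots,n)$, let

$$\boldsymbol\Delta=\{[\Theta\ \ \Lambda\Theta\ \ H(\Theta)]:\Theta\in S_R\}.$$

By Theorem 1, it suffices to show that this set is reflexive. Let $[\Theta\ \Theta'\ H']$ lie in its hull. The norm bound passes to the hull, so $\|\Theta\|\le R$. The vectors $v=e_i$ give $\Theta'=\Lambda\Theta$ and $H'_{ii}=H_{ii}(\Theta)$.

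For $v=e_i+e_j$ with $i\ne j$, the matching plant $\hat\Theta\in S_R$ satisfies

$$\hat\theta_i+\hat\theta_j=\theta_i+\theta_j,\qquad i\hat\theta_i+j\hat\theta_j=i\theta_i+j\theta_j.$$

It therefore shares rows $i$ and $j$ with $\Theta$. Comparing the $j$th column of the last block gives $H'_{ij}+H'_{jj}=H_{ij}(\Theta)+H_{jj}(\Theta)$. Hence $H'=H(\Theta)$. Finally, $v=\mathbf 1$ gives $\mathbf 1^\top H'\mathbf 1=0$, so $\Theta\in S$. ∎

## V. Combination with data

Consider $x_{k+1}=\Theta_{\rm tr}x_k+u_k+d_k$, with $\Theta_{\rm tr}\in S_{R/2}$ and performance channel $d\mapsto x$. Suppose the data are known to be noise-free and $\Xi$ has rank $n-s$ with $s\ge1$. Identification without prior knowledge would need $s$ more samples.

Assume that the data identify the plant within $S$, meaning that $\Theta\in S$ and $\Theta\Xi=0$ imply $\Theta=0$. For generic $S$ and $\Xi$, this takes only $\lceil\ell/n\rceil$ samples. The gain $K=-\Theta_{\rm tr}$ then achieves the $\mathcal H_2$-norm $\sqrt n$. The *combined set* of a model is the intersection of its plant set with $\boldsymbol\Theta_{\rm learnt}$.

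**Corollary 1.** In this setting, the following statements hold.

(a) For every $S$, some convex model of order at most $\sqrt{\ell s}+20n$, which may depend on $\Xi$, covers $S_R$ and has combined set $\{\Theta_{\rm tr}\}$.

(b) For almost every $S$, let a convex model of order at most $\sqrt{\ell s}-n$ cover $S_R$. Then every static state feedback has worst-case $\mathcal H_2$-norm at least $cR$ on the combined set, with $c$ from Theorem 3.

(c) If $S$ is invisible, every bound certified by [1, Theorem 1], for any model covering $S_R$, is at least $c_SR/2$.

*Proof.* The space $\mathcal N=\{\Theta:\Theta\Xi=0\}$ has dimension $ns$ and meets $S$ only at zero. Hence some $ns$ of the equations defining $S$ are independent on $\mathcal N$. Use these in Lemma 2 and Theorem 3(a) to obtain (a).

In (b), Theorem 3(b) gives $\operatorname{codim}T<ns$, so $T\cap\mathcal N\ne\{0\}$. The combined set thus contains $\Theta_{\rm tr}\pm G$ for some $G$ with $\|G\|_F=cR$. For any $K$, one of the closed-loop matrices $\Theta_{\rm tr}+K\pm G$ has Frobenius norm at least $cR$. This matrix is a coefficient of the impulse response, which proves (b).

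In (c), the set $\operatorname{ref}(S_R)$ contains $\Theta_{\rm tr}+\operatorname{ref}(S_{R/2})$. By Proposition 1, it contains $\Theta_{\rm tr}\pm G$ for some $G\in\mathcal N$ with $\|G\|_F=c_SR/2$. Theorem 2 makes the certified bound valid for both plants, and we conclude as in (b). ∎

## VI. Conclusion

The exact descriptions of [1] extend precisely to compact, semialgebraic, reflexive sets. For generic linear structures, retaining $p$ equations in a convex model requires channel dimension $\sqrt{\ell p/n}+O(q)$. In the setting of Section V, saving $s$ samples therefore requires dimension $\sqrt{\ell s}+O(n)$.

Three limitations remain. The lower bound is generic, and we know no natural family of structures that attains it. The additive constant in the upper bound is not optimized, so the bounds are close only for large systems. Finally, Theorem 2 shows that using the smaller exact descriptions requires a stronger synthesis condition than the LMI of [1].

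## References

[1] J. Berberich, C. W. Scherer and F. Allgöwer, "Combining prior knowledge and data for robust controller design," *IEEE Trans. Autom. Control* 68, 2023; arXiv:2009.05253.

[2] H. J. van Waarde, M. K. Camlibel and M. Mesbahi, "From noisy data to feedback controllers: nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control* 67, 2022.

[3] A. Bisoffi, C. De Persis and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems Control Lett.* 154, 2021.

[4] T. Kaminaga and H. Sasahara, "Convex reformulation of Minkowski-sum outer approximation for matrix ellipsoids in data-driven control," arXiv:2611.02553.

[5] H. Huang, M. K. Camlibel and H. J. van Waarde, "A new noise model for data-driven control: generalized Frobenius norm bounds," arXiv:2606.28557.

[6] A. Shakouri, H. J. van Waarde, T. M. J. T. Baltussen and W. P. M. H. Heemels, "Data-driven stabilization using prior knowledge on stabilizability and controllability," arXiv:2510.25452.

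[7] J. C. Cockburn and B. G. Morton, "Linear fractional representations of uncertain systems," *Automatica* 33, 1997.

[8] A. I. Loginov and V. S. Shulman, "Hereditary and intermediate reflexivity of W\*-algebras," *Izv. Akad. Nauk SSSR Ser. Mat.* 39, 1975.

[9] E. A. Azoff, *On Finite Rank Operators and Preannihilators*, Mem. Amer. Math. Soc. 357, 1986.

[10] K. R. Davidson, L. W. Marcoux and H. Radjavi, "Transitive spaces of operators," *Integral Equations Operator Theory* 61, 2008.

[11] J. Li and Z. Pan, "Bounded reflexivity of operator spaces," *J. Math. Anal. Appl.* 280, 2003.

[12] L. Qiu, "On the robustness of symmetric systems," *Systems Control Lett.* 27, 1996.

[13] A. C. Doherty, P. A. Parrilo and F. M. Spedalieri, "Complete family of separability criteria," *Phys. Rev. A* 69, 2004.

[14] B. Hendrickson, R. Leland and S. Plimpton, "An efficient parallel algorithm for matrix-vector multiplication," *Int. J. High Speed Comput.* 7, 1995.

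[15] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[16] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.* 107, 2006.

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

## Appendix

### A. Proof of Lemma 1

The set

$$\mathcal W=\{ww^\top/\|w\|^2:\ w=(\Delta^\top v,v),\ \Delta\in\boldsymbol\Delta,\ \|v\|=1\}$$

is compact and semialgebraic. Every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [17, Theorem 2.7.2]. Thus

$$\mathcal W=\bigcup_i\{W:g_{ij}(W)\ge0\ \ \forall j\}.$$

Multiplying monomials by powers of the trace gives an integer $k\ge1$ and symmetric matrices $G_{ij}$ with $g_{ij}(W)=\langle G_{ij},W^{\otimes k}\rangle$ for all symmetric $W$ of trace one. Define

$$\mathcal L(P)=\frac1k\sum_{a=1}^kI^{\otimes(a-1)}\otimes P\otimes I^{\otimes(k-a)}.$$

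Let $\mathbf P_0$ be the cone of all $P$ for which there are $\lambda_{ij}\ge0$ with

$$\mathcal L(P)-\sum_j\lambda_{ij}G_{ij}\succeq0\quad\text{for every }i. \tag{7}$$

This LMI is strictly feasible, since $\mathcal L(I)=I$. For $W\in\mathcal W$, pairing the appropriate inequality (7) with $W^{\otimes k}$ gives $\langle P,W\rangle\ge0$. Thus every $P\in\mathbf P_0$ is valid on $\operatorname{ref}(\boldsymbol\Delta)$.

Now let $\Delta\notin\operatorname{ref}(\boldsymbol\Delta)$. For some $v$, the vector $w=(\Delta^\top v,v)$ has unit length and $ww^\top\notin\mathcal W$. For each $i$, some $g_{ij}(ww^\top)$ is negative. We can therefore choose $\lambda_{ij}\ge0$ with

$$-1-\sum_j\lambda_{ij}g_{ij}(ww^\top)>0\quad\text{for every }i.$$

The matrix $\mathcal L(I-ww^\top)$ is positive semidefinite, with kernel spanned by $w^{\otimes k}$. By Finsler's lemma, $P=t(I-ww^\top)-I$ satisfies (7) for large $t$. Since $w^\top Pw=-1$, this multiplier excludes $\Delta$.

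Finally, add to $\mathbf P_0$ the ray generated by $\operatorname{diag}(-I,\rho^2I)$, where $\rho$ bounds the norm on $\boldsymbol\Delta$. The described set is unchanged, and the new cone satisfies Definition 1. ∎

### B. Proof of Lemma 2

Each of the following relations is equivalent to a system of rank-one equations.

- **(R1)** A linear relation among the entries of one row.
- **(R2)** A linear relation among the entries of one column.
- **(R3)** A relation $Fy=GFx$ between two different rows $x^\top,y^\top$, where $F$ is arbitrary and $G$ is diagonalizable over $\mathbb R$.

For (R3), multiply by a basis of left eigenvectors $g^\top G=\lambda g^\top$. This gives the rank-one equations $(y-\lambda x)^\top F^\top g=0$.

Write the selected equations as $\phi=L\psi$. Here $\psi\in\mathbb R^\ell$ collects the free entries of $\Theta$, and $\phi\in\mathbb R^p$ collects $p$ other entries. Note that $\ell+p\le nq$.

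**Small cases.** If $\ell\le16q$, use $\Delta=[\Theta\ \ \mathbf 1\psi^\top]$. The new columns are made constant by (R2). Their agreement with the free entries, and the equations $\phi=L\psi$, are then of type (R1).

If $p\le16q$, write each equation as $\sum_if_i(\theta_i)=0$ with linear $f_i$. Append a column with entries $f_i(\theta_i)$ by (R1), and set its sum to zero by (R2). In both cases $r\le17q$.

**Dimensions.** Now let $\ell,p>16q$, and put

$$\mu=\sqrt{\ell p/n},\quad a_0=\sqrt{np/\ell},\quad b_0=\sqrt{n\ell/p},\quad a=\lfloor a_0\rfloor-1,\quad b=\lfloor b_0\rfloor-1.$$

Then $a_0,b_0>4$ and $a_0b_0=n$. Consequently $a>a_0/2$, $b>b_0/2$, and

$$(a+1)(b+1)\le n,\qquad ab>n/4.$$

Moreover,

$$\frac pa=\frac{\mu a_0}{a}\le\mu+\frac{2\mu}a\le\mu+\frac{4\ell}n\le\mu+4q.$$

The same bound holds for $\ell/b$. Set $m=\lceil\mu\rceil+4q$.

**Partition of the equations.** Split $\psi$ as evenly as possible into $\psi_1,\dots,\psi_b$, and $\phi$ into $\phi_1,\dots,\phi_a$. Pad all pieces with zeros to length $m$. With zero-padded $m\times m$ blocks, the equations become $\phi_\alpha=\sum_{\beta=1}^bL_{\alpha\beta}\psi_\beta$. Define

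$$\psi_0=-\sum_{\beta=1}^b\psi_\beta,\qquad L_{\alpha0}=0,\qquad G_{\alpha\beta}=L_{\alpha\beta}+t\operatorname{diag}(1,\dots,m).$$

For large $t$, Gershgorin's theorem shows that every $G_{\alpha\beta}$ has distinct, real, nonzero eigenvalues. The added terms cancel in the sum, so $\phi=L\psi$ is equivalent to

$$\phi_\alpha=\sum_{\beta=0}^bG_{\alpha\beta}\psi_\beta,\qquad\alpha=1,\dots,a. \tag{8}$$

**Layout.** Let $\Delta=[\Theta\ \ W\ \ Y\ \ V]$, with block widths $q$, $m$, $4q$ and $10q+1$. Label $(a+1)(b+1)$ of its rows by pairs $(\alpha,\beta)$ with $0\le\alpha\le a$ and $0\le\beta\le b$. Write $W_{\alpha\beta}$ and $Y_{\alpha\beta}$ for the corresponding rows, viewed as column vectors.

For $\alpha\ge1$, assign the unpadded entries of $\phi_\alpha$ evenly to distinct positions in $Y_{\alpha1},\dots,Y_{\alpha b}$. Each row receives at most $\lceil p/(ab)\rceil\le4q$ entries. Let $J_{\alpha\beta}$ be the selection matrices that return these entries to their places in $\phi_\alpha$, with $J_{\alpha0}=0$.

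Set all unassigned entries of $Y$ and all unlabeled rows of $W$ to zero. In particular, $Y_{0\beta}=0$. Impose the following conditions.

- **(E1)** Each assigned entry of $Y$ equals the corresponding entry of $\Theta$.
- **(E2)** $W_{0\beta}=\psi_\beta$ for $\beta\ge1$.
- **(E3)** $W_{\alpha\beta}+J_{\alpha\beta}Y_{\alpha\beta}=G_{\alpha\beta}(W_{0\beta}+J_{\alpha\beta}Y_{0\beta})$ for $\alpha\ge1$ and $\beta\ge0$.
- **(E4)** $\sum_{\beta=0}^bW_{\alpha\beta}=0$ for $\alpha\ge0$.

Given $\Theta$, conditions (E1)–(E3) and the case $\alpha=0$ of (E4) determine $W$ and $Y$ uniquely. The remaining cases of (E4) are then exactly (8). Conditions (E3) and (E4) are of types (R3) and (R2). It remains to express (E1) and (E2) by rank-one equations.

**Links.** Call an equation between one entry of $\Theta$ and a linear function of one row of $[W\ Y]$ a *link*. Each equation in (E1) is a link. The padded entries in (E2) are simply set to zero.

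By (E3), for every $\alpha\ge1$,

$$W_{0\beta}=G_{\alpha\beta}^{-1}(W_{\alpha\beta}+J_{\alpha\beta}Y_{\alpha\beta}).$$

Each remaining equation in (E2) can thus be written as a link to any of the rows $(1,\beta),\dots,(a,\beta)$. Distribute these links evenly among those rows. Each entry of $\Theta$ occurs in at most one link, so each row of $\Delta$ takes part in at most

$$q+\lceil 4\ell/n\rceil+\lceil 4p/n\rceil\le5q+1$$

links.

Links within a single row are of type (R1). Every other link shares a row with at most $10q$ further links. Color these links greedily with $10q+1$ colors so that links sharing a row have different colors.

For a link of color $j$ between rows $i$ and $i'$, equate its two sides with $V_{ij}$ and $V_{i'j}$, respectively, by (R1). Then impose $V_{ij}=V_{i'j}$ by (R2). No entry of $V$ is used twice. Set its unused entries to zero.

The resulting subspace is defined by rank-one equations and projects bijectively onto $S'$. Its number of columns is

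$$r=m+15q+1\le\mu+19q+2\le\mu+20q. \qquad ∎$$

### C. Proof of Lemma 3

Let $k=\lceil n(r+q)^2/\ell\rceil$. If $k>nq-\ell$, take $T=S$ and $c_r=1$. Assume from now on that $k\le nq-\ell$.

Identify $\mathbb R^{n\times q}$ with $\mathbb R^{nq}$. An $r$-ellipsoid is the image of the unit ball under $\Sigma^{1/2}$, where $\Sigma\succeq0$ is a rational function of the matrices $F_i$ and $C$ in (4). Let $\mathcal P$ be the closure of the set of all resulting matrices $\Pi=\Sigma(I+\Sigma)^{-1}$. This set is compact and semialgebraic. Each $F_i$ has $n+r-1$ parameters and $n\le q$, so

$$\dim\mathcal P\le nr(n+r-1)+rq<n(r+q)^2\le\ell k.$$

Call $S$ exceptional if $S\subseteq\operatorname{range}\Pi$ for some $\Pi\in\mathcal P$ with $\dim\ker\Pi\ge k$. For each such $\Pi$, these subspaces form a set of dimension at most $\ell(nq-k-\ell)$. The exceptional subspaces therefore form a semialgebraic set of dimension less than

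$$\ell k+\ell(nq-k-\ell)=\ell(nq-\ell),$$

which is the dimension of the Grassmannian.

Let $S$ be nonexceptional, with orthogonal projector $\Pi_S$. Every matrix in the compact set $\{\Pi\in\mathcal P:\Pi\succeq\frac12\Pi_S\}$ has $S$ in its range, and hence has nullity less than $k$. Its $k$th smallest eigenvalue is therefore at least some uniform constant $c_r^2>0$.

If an $r$-ellipsoid contains $\mathbb B_S$, then $\Sigma\succeq\Pi_S$. Consequently

$$\Sigma\succeq\Pi=I-(I+\Sigma)^{-1}\succeq I-(I+\Pi_S)^{-1}=\tfrac12\Pi_S.$$

Thus at most $k-1$ eigenvalues of $\Sigma$ are smaller than $c_r^2$. The span $T$ of the remaining eigenvectors has codimension at most $k-1<n(r+q)^2/\ell$, and the ellipsoid contains $c_r\mathbb B_T$. ∎
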